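# Sparse Stochastic Block Models Can Be Compressed to Their Structural Entropy in Near-Linear Time When the Encoder Knows the Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Guo, Zhou, Han, Bai and Zhang gave a compression scheme for Stochastic Block Models in which the encoder knows the blocks and stores them along with the graph. Storing the blocks can waste a constant number of bits per vertex, and so can ignoring them.

We show that, at bounded average degree, the blocks can be used without being paid for. We give a single deterministic code whose encoder receives an $n$-vertex graph and its blocks, and whose decoder recovers the unlabeled graph from the codeword alone. Both run in near-linear time. For every fixed number of blocks, every prior and every connectivity matrix $W/n$, the expected length is within $o(n)$ of the entropy of the unlabeled graph *without* its blocks. This includes the range where communities are conjectured to be hard to detect. For some parameters in that range, we show that a polynomial-time encoder attaining the same length without the blocks would refute the conjecture. For labeled graphs, a polynomial-time variant also gives the decoder community estimates of asymptotically optimal logarithmic loss, at an arbitrarily small extra cost per vertex.

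## 1 Introduction

The entropy of a source tells us how short its descriptions can be. It does not tell us whether they can be found quickly. The difference matters for sources with hidden variables, where even the probability of an outcome may be hard to compute.

Networks with communities are a basic example. In the Stochastic Block Model (SBM), each vertex belongs to a block, and the probability of an edge depends on the blocks of its ends. The blocks lower the entropy of the graph, but for some parameters no efficient algorithm is believed to notice them [4, 11, 16].

Often the party compressing a network knows its communities already. In Shannon's theory this is worthless, because information available only to the encoder cannot lower the optimal rate. We ask: *does knowing the blocks allow an efficient encoder to reach that rate?*

### 1.1 Compression of graphs

Turán [24] and Naor [22] studied short descriptions of unlabeled graphs. Choi and Szpankowski [9] computed the entropy of the unlabeled Erdős–Rényi graph, called its structural entropy, and attained it up to $O(n)$ bits. Han et al. [15] extended this to SBMs with edge probabilities much larger than $\ln n/n$. Their code has redundancy $O(n)$ relative to the entropy of the structure *together with its partition*. With two equal blocks, the partition itself adds about $n$ bits even if it has no effect on the edges.

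We work at bounded average degree. Here the entropy of the labeled graph has order $n\ln n$, and communities affect only its term of order $n$. A code must therefore have redundancy $o(n)$ before it can be said to use them optimally.

Abbe [1] initiated the compression of labeled SBMs and asked how it relates to community detection. Bhatt et al. [5] gave a universal code that attains the leading term. Delgosha and Anantharam [12, 13] attain, up to $o(n)$ and in near-linear time, the Bordenave–Caputo entropy [8] of the local limit. When all blocks have the same expected degree, that local limit is the one of an Erdős–Rényi graph, so this guarantee gains nothing from the communities. We know of no earlier efficient code, with or without access to the blocks, that attains the entropy of a general sparse SBM up to $o(n)$.

For SBMs with independent labels, fixed parameters and edge probabilities of order $1/n$, we prove the following.

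* An encoder that knows the blocks can reach the structural entropy up to $o(n)$ in near-linear time, without knowing the parameters (Theorem 2.3).
* The entropy of the labeled graph can be reached likewise in polynomial time. For an arbitrarily small extra rate, the decoder also estimates the blocks as well, in logarithmic loss, as an observer of the graph with unlimited computing power (Theorem 2.4).
* Suppose the entropy lies linearly below that of the Erdős–Rényi graph. Then an efficient optimal encoder that does not know the blocks yields an efficient test between the two models (Theorem 2.5).

The idea is to replace the partition by rounded belief propagation messages on the directed edges. Each message is almost determined by the messages that feed into it, and for this reason the messages cost almost nothing to store. The main work is to find a fixed point of belief propagation that can be computed locally from the blocks and that keeps this property after rounding.

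### 1.2 Related works

Our lower bound uses the Bethe formula predicted in [11]. The formula was proved for disassortative models in [10], and the symmetric two-block case was settled in [25]. For two blocks, Dominguez and Mourrat [14] showed that the limit, if it exists, is the Bethe value of some fixed point. Our matching bounds give the formula in general, see (14), but we use it only to certify the code. A formula for the entropy does not by itself give an efficient encoder.

Several tools are borrowed. Section 3 follows the Aizenman–Sims–Starr scheme [2] with pinning [10, 21], and is close to the cavity computation in [14]. Lemma 2.6 adapts the potential-function argument of [18]. The notion of endogeny is from [3]. Counting and coding graphs through edge types comes from [8, 13]. Spanning trees are used to save labels in, for example, [17], and shuffle coding [19, 20] is a general way to remove labels from an existing code.

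## 2 Preliminaries

Logarithms are natural, and a word of $\ell$ bits has length $\ell\ln 2$. Put $\Lambda(z)=z\ln z$, with $\Lambda(0)=0$. We write $o_1(n)$ for a random variable whose expected absolute value is $o(n)$.

### 2.1 Structural entropy and codes

**Definition 2.1 (Structural entropy).** Let $G$ be a random graph on $[n]$ and let $S$ be its isomorphism class. We write $H_{\mathcal G}=H(G)$ and call $H_{\mathcal S}=H(S)$ the structural entropy.

If isomorphic graphs are equally likely, then $P(S)=P(G)\,n!/|\mathrm{Aut}\,G|$. Hence
$$H_{\mathcal S}=H_{\mathcal G}-\ln n!+\mathbb E\ln|\mathrm{Aut}\,G|.\tag{1}$$

**Definition 2.2 (Informed and blind codes).** A *code for structures* consists of a deterministic encoder and decoder, both given $n$, with a prefix-free set of codewords. On every input, the decoder must return a graph isomorphic to $G$ from the codeword alone. A *code for labeled graphs* must return $G$ itself. The code is *informed* if the encoder receives $G$ and the block of every vertex. It is *blind* if the encoder receives only $G$.

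Let $L$ be the codeword length of a code for structures, informed or blind. Kraft's inequality, applied to the shortest codeword of each structure, gives
$$\mathbb EL\ge H_{\mathcal S},\qquad P\big(L\le-\ln P(S)-y\big)\le e^{-y}.\tag{2}$$
In particular, $\mathbb EL\le H_{\mathcal S}+o(n)$ implies $L=-\ln P(S)+o_1(n)$. Codes for labeled graphs satisfy $\mathbb EL\ge H_{\mathcal G}$.

### 2.2 Sparse Stochastic Block Models: our results

Fix $r\ge1$, a positive probability vector $\pi$ on $[r]$, and a symmetric nonnegative $r\times r$ matrix $W$. In $\mathcal G(n,\pi,W)$, the vertices receive independent labels $\sigma_v\sim\pi$. Given the labels, each pair $uv$ is an edge independently with probability $W_{\sigma_u\sigma_v}/n$. We write $m$ for the number of edges, and put
$$d_a=(W\pi)_a,\qquad d=\pi\cdot W\pi,\qquad w=\max_{a,b}W_{ab},\qquad \beta=\sum_{a,b}\pi_a\pi_b\Lambda(W_{ab}).$$
Error terms may depend on $(\pi,W)$.

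**Theorem 2.3.** *There is an informed code for structures whose encoder and decoder run in time $(n+m)(\ln n)^{O(1)}$ on every input, and which satisfies the following for every fixed $(r,\pi,W)$ and $G\sim\mathcal G(n,\pi,W)$.*

*(i) $\mathbb EL=H_{\mathcal S}+o(n)$.*

*(ii) For every $\varepsilon>0$, $P(|L+\ln P(S)|\le\varepsilon n)\to1$.*

The next result shows that what the graph reveals about the partition can be kept almost for free. *Beliefs* are probability vectors $b_v$ on the labels, one for each vertex. Their *loss* is $-\frac1n\sum_v\ln b_v(\sigma_v)$.

**Theorem 2.4.** *For every rational $\gamma\ge0$ there is a polynomial-time informed code for labeled graphs whose decoder also outputs beliefs. For every fixed $(r,\pi,W)$ there is a constant $\ell^*=\ell^*(\pi,W)$ such that the following hold for $G\sim\mathcal G(n,\pi,W)$.*

*(i) $\mathbb EL\le H_{\mathcal G}+\gamma n\ln r+o(n)$.*

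*(ii) If $\gamma>0$, the decoder's expected loss is at most $\ell^*+o(1)$.*

*(iii) Let $J$ be any discrete random variable with $H(J)=o(n)$, possibly depending on $\sigma$ and $G$. All beliefs computed from $(G,J)$ have expected loss at least $\ell^*-o(1)$.*

The advice $J$ lets the observer break symmetries between the blocks. Our last result concerns encoders that lack the blocks.

**Theorem 2.5.** *Fix $(\pi,W)$. Suppose that, for some $c>0$ and all large $n$, $H_{\mathcal G}$ is at least $cn$ below the entropy of the labeled Erdős–Rényi graph $\mathcal G(n,d/n)$. If a blind code for structures with a polynomial-time encoder has $\mathbb EL\le H_{\mathcal S}+o(n)$, then a polynomial-time test distinguishes $\mathcal G(n,\pi,W)$ from $\mathcal G(n,d/n)$ with error probability $o(1)$.*

For example, take five equally likely blocks with $W_{aa}=0$ and $W_{ab}=75/4$ for $a\ne b$. This is planted 5-coloring with $d=15$. By (5) below and the bound $H_{\mathcal G}\le H(G\mid\sigma)+n\ln5$, the hypothesis holds for every $c<\frac{15}2\ln\frac54-\ln5\approx0.064$. The model lies below the Kesten–Stigum threshold $d=16$, where such tests are conjectured not to exist [4, 11, 16]. Under that conjecture, Theorem 2.3 fails for blind codes.

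### 2.3 The limiting tree and density evolution

Let $\mathbb T$ be the random tree whose root $o$ has label $\sigma_o\sim\pi$, and in which a vertex with label $a$ has independent $\mathrm{Poisson}(W_{ab}\pi_b)$ numbers of children with each label $b$. Every vertex also carries an independent uniform $\omega_v\in[0,1)$. In $G$ we set $\omega_v=(v-1)/n$. The usual coupling of breadth-first search with $\mathbb T$ (see [7]) gives two standard facts.

**(L1)** Let $g(G,v)$ depend only on a ball of bounded radius around $v$, its labels, and boundedly many binary digits of its $\omega$'s. If $g=O((1+\deg v)^2)$, then $\sum_vg(G,v)=n\,\mathbb Eg(\mathbb T,o)+o_1(n)$.

**(L2)** For fixed $j$, the component of a given vertex has size in $(j,\ln^2n]$ with probability at most $P(j<|\mathbb T|<\infty)+o(1)$. It has size at most $\ln^2n$ and contains a cycle with probability $O(\ln^4n/n)$.

Let $\Delta$ be the simplex of probability vectors on $[r]$, with vertices $e_a$. Let $\mathcal M$ be the set of probability measures on $\Delta$ with mean $\pi$. It is compact in the weak topology. The posterior of a label given any observation has its law in $\mathcal M$. Conversely, for $\mu\in\mathcal M$, a *$\mu$-message* about a label is a point of $\Delta$ with law $\mu_a(dx)=x_a\,\mu(dx)/\pi_a$ when the label is $a$. The posterior given such a message is the message itself.

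Write $\mu\preceq\nu$ if $\int\phi\,d\mu\le\int\phi\,d\nu$ for all continuous convex $\phi$. By Blackwell's theorem [6], this holds exactly when some channel turns a $\nu$-message into a $\mu$-message. Equivalently, there are $X\sim\mu$ and $X'\sim\nu$ with $\mathbb E[X'\mid X]=X$. The least element of $\mathcal M$ is $\delta_\pi$, and the greatest is $\mathbf p=\sum_a\pi_a\delta_{e_a}$.

For $\mathbf x=(x_1,\dots,x_k)\in\Delta^k$, put
$$z_a(\mathbf x)=\pi_ae^{-d_a}\prod_{i=1}^k(Wx_i)_a,\qquad Z=\sum_az_a,\qquad \mathrm{BP}(\mathbf x)=z/Z .$$
If we see independent $\mu$-messages $\mathbf x$ about the children of $o$, the posterior of $\sigma_o$ is $\mathrm{BP}(\mathbf x)$. Its law $\Gamma\mu$ is given by
$$\int\phi\,d\Gamma\mu=\sum_{k\ge0}\frac1{k!}\int Z\,\phi(z/Z)\,d\mu^{\otimes k},$$
where the integrand is $0$ if $Z=0$. If $\sigma_o$ is also revealed with probability $h$, the law becomes $\Gamma_h\mu=(1-h)\Gamma\mu+h\mathbf p$. By Blackwell's theorem, $\Gamma_h\mu$ is nondecreasing in both $\mu$ and $h$.

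Let $\mathcal H(\mu)=\int H(x)\,d\mu(x)$, which is nonincreasing in $\mu$. Define
$$Q(\mu,\nu)=\iint\Lambda(x\cdot Wy)\,d\mu(x)\,d\nu(y),\qquad \Psi(\mu)=\sum_{k\ge0}\frac1{k!}\int\Lambda(Z)\,d\mu^{\otimes k},$$
and the Bethe functionals
$$\mathcal B(\mu)=\tfrac12Q(\mu,\mu)-\Psi(\mu),\qquad \mathcal B_h(\mu)=\mathcal B(\mu)+h\,\mathcal H(\Gamma\mu).\tag{3}$$
Since $Z\le w^k$, all these maps are continuous. Summing the identity $Z\,H(z/Z)=\Lambda(Z)-\sum_a\Lambda(z_a)$ gives
$$\mathcal H(\Gamma\mu)=\Psi(\mu)-Q(\mathbf p,\mu)+H(\pi)+d.\tag{4}$$

**Lemma 2.6.** *If $\mu\preceq\Gamma_h\mu$ or $\mu\succeq\Gamma_h\mu$, then $\Gamma_h^k\mu$ converges monotonically to a fixed point $\nu$ of $\Gamma_h$, and $\mathcal B_h(\nu)\le\mathcal B_h(\mu)$.*

*Proof.* We first show that $Q(\mu'-\mu,\nu'-\nu)\ge0$ for any $\mu\preceq\mu'$ and $\nu\preceq\nu'$. Take $X\sim\mu$ and $X'\sim\mu'$ with $\mathbb E[X'\mid X]=X$. Then
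$$\int\Lambda(x\cdot Wy)\,d(\mu'-\mu)(x)=\mathbb E\Big[(X'\cdot Wy)\ln\frac{X'\cdot Wy}{X\cdot Wy}\Big].$$
This is convex in $y$, because $u\ln(u/v)$ is jointly convex. Its integral against $\nu'-\nu$ is therefore nonnegative.

Now let $\rho=\Gamma_h\mu-\mu$ and $\mu_t=\mu+t\rho$ for $t\in[0,1]$. We have $Z(\mathbf x,y)=z(\mathbf x)\cdot Wy$ and
$$\Lambda(z\cdot Wy)=Z\,\Lambda\big((z/Z)\cdot Wy\big)+(z\cdot Wy)\ln Z.$$
The last term is linear in $y$, so it integrates to zero against $\rho$. Hence $\frac d{dt}\Psi(\mu_t)=Q(\Gamma\mu_t,\rho)$, and by (4),
$$\frac d{dt}\mathcal B_h(\mu_t)=-Q(\Gamma_h\mu_t-\mu_t,\rho).$$
If $\mu\preceq\Gamma_h\mu$, then $\mu\preceq\mu_t\preceq\Gamma_h\mu\preceq\Gamma_h\mu_t$, so the derivative is nonpositive. In the other case all these relations are reversed and the sign is the same. Thus $\mathcal B_h(\Gamma_h\mu)\le\mathcal B_h(\mu)$.

The iterates are monotone, and this argument applies to each of them. They converge because integrals of convex functions determine a measure. Continuity completes the proof. ∎

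Starting from $\delta_\pi$ shows that fixed points exist. Put
$$\mathcal B_h^*=\min\{\mathcal B_h(\mu):\mu\in\mathcal M,\ \Gamma_h\mu=\mu\},\qquad \mathcal B^*=\mathcal B_0^*.$$

## 3 A Lower Bound on the Entropy

Theorem 2.3 needs only the case $h=0$ of the following bound.

**Proposition 3.1.** *Let $0\le h<1$, and let $\Pi$ contain each vertex independently with probability $h$. Then*
$$H(G,\sigma_\Pi\mid\Pi)\ge\tfrac d2\,n\ln n+\big(\mathcal B_h^*-\tfrac d2\big)n-o(n).$$

*Proof.* Let $G_N\sim\mathcal G(N,\pi,W)$, and let $Y^t$ reveal each label independently with probability $t$. Put $I_N(t)=I(\sigma;G_N,Y^t)$. The entropy in the statement equals $I_n(h)+H(G\mid\sigma)$. Expanding the binary entropy function gives
$$H(G\mid\sigma)=\tfrac d2\,n\ln n+\tfrac12(d-\beta)n+o(n).\tag{5}$$
So we must show that $I_n(h)\ge c_hn-o(n)$, where $c_h=\beta/2-d+\mathcal B_h^*$.

*The increment.* Let $G'$ be the graph on $[N]$ with edge probabilities $W/(N+1)$, and let $\mathcal F=(G',Y^t_{[N]})$. We can obtain $G'$ from $G_{N+1}$ by deleting the vertex $v=N+1$, whose neighborhood we call $\partial v$. We can also obtain it from $G_N$ by moving each edge to a second graph $G''$ with probability $1/(N+1)$. By the chain rule,
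$$I_{N+1}(t)-I_N(t)=I(\sigma;\partial v\mid\mathcal F)+tH(\sigma_v\mid\mathcal F,\partial v)-I(\sigma;G''\mid\mathcal F).\tag{6}$$
Given $\sigma$ and $\mathcal F$, each non-edge $uu'$ of $G'$ lies in $G''$ independently with probability $(1+O(1/N))W_{\sigma_u\sigma_{u'}}/N^2$. Mutual information is subadditive over conditionally independent observations. Hence, uniformly in $t$,
$$I(\sigma;G''\mid\mathcal F)\le\tfrac12\Big(\beta-\mathbb E\Lambda\big(\mathbb E[W_{\sigma_1\sigma_2}\mid\mathcal F]\big)\Big)+o(1).\tag{7}$$
In particular, (6) is bounded below by a constant for all $N$ beyond some $N_0$.

*Pinning.* Let $Y^t_{>j}$ be the part of $Y^t$ concerning the vertices $j+1,\dots,N$. By symmetry,
$$-\frac d{dt}H(\sigma_{[j]}\mid G',Y^t_{>j})=(N-j)\,I(\sigma_{[j]};\sigma_{j+1}\mid G',Y^t_{>j+1})\ge(N-j)\,I(\sigma_{[j]};\sigma_{j+1}\mid\mathcal F).$$
The inequality holds because revealing part of either variable cannot increase their mutual information. Thus
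$$\epsilon_N(t)=\sum_{1\le j\le N/2}2^{-j}I(\sigma_{[j]};\sigma_{j+1}\mid\mathcal F)$$
has integral $O(1/N)$ over $t\in[0,1]$.

Sum (6) over $N_0\le N<n$ and average over $t\in[h,h+n^{-1/2}]$. For these $t$ we have $|I_n(t)-I_n(h)|\le\sqrt n\ln r$. By Markov's inequality, all but an $o(1)$ fraction of the pairs $(N,t)$ satisfy $N\ge n^{3/4}$ and $\epsilon_N(t)\le n^{-1/8}$. It therefore suffices to show that (6) has lower limit at least $c_h$ along every sequence with $N\to\infty$, $t\to h$ and $\epsilon_N(t)\to0$.

*The limit.* Let $x_u$ be the posterior of $\sigma_u$ given $\mathcal F$, and let $\hat\mu=\frac1N\sum_u\delta_{x_u}$. Passing to a subsequence, we may assume that $\hat\mu$ converges in law to a random measure $\boldsymbol\mu$. By the law of large numbers for the labels, $\boldsymbol\mu\in\mathcal M$ almost surely. We apply $\Gamma_h$, $Q$ and $\Psi$ to $\hat\mu$ through their defining formulas, which are continuous also outside $\mathcal M$.

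By Pinsker's inequality, the joint posterior of any fixed number of labels is within $o(1)$ of the product of its marginals, in expected total variation. So the right side of (7) tends to $\frac12\big(\beta-\mathbb EQ(\boldsymbol\mu,\boldsymbol\mu)\big)$.

Let $A\subset[N]$ have fixed size $k$. The law of large numbers gives
$$N^kP(\partial v=A\mid\sigma)=e^{-d_{\sigma_v}}\prod_{u\in A}W_{\sigma_v\sigma_u}+o(1).$$
Consequently, for $u\in[N]\setminus A$,
$$N^kP(\partial v=A,\ \sigma_v=a,\ \sigma_u=b\mid\mathcal F)=z_a(x_A)\,x_u(b)+o(1).\tag{8}$$
Both errors are bounded and tend to zero in $L^1$, uniformly in $A$ and $u$ by symmetry. Now
$$I(\sigma;\partial v\mid\mathcal F)=\sum_A\mathbb E\big[\Lambda(P(\partial v=A\mid\sigma))-\Lambda(P(\partial v=A\mid\mathcal F))\big].$$
Each summand is nonnegative, and it scales linearly when both probabilities are multiplied by a constant. Grouping by $|A|$ and using Fatou's lemma, the lower limit is at least
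$$\sum_{k\ge0}\frac1{k!}\,\mathbb E\Lambda\Big(e^{-d_{\sigma_v}}\prod_{i=1}^kW_{\sigma_v\sigma_i}\Big)-\mathbb E\Psi(\boldsymbol\mu)=\beta-d-\mathbb E\Psi(\boldsymbol\mu).$$

Since $|\partial v|$ is tight and $P(u\in\partial v)\to0$, formula (8) approximates the conditional law of $(\partial v,\sigma_v,\sigma_u)$ in expected total variation. Hence the posterior of $\sigma_v$ given $(\mathcal F,\partial v)$ is $\mathrm{BP}(x_{\partial v})+o(1)$ in probability, and its law given $\mathcal F$ is asymptotically $\Gamma\hat\mu$. The middle term of (6) thus tends to $h\,\mathbb E\mathcal H(\Gamma\boldsymbol\mu)$. Altogether, (6) has lower limit at least $\beta/2-d+\mathbb E\mathcal B_h(\boldsymbol\mu)$.

*The limit is a fixed point.* Let $x_u^+$ be the posteriors given $(G_{N+1},Y^t)$, and let $\hat\mu^+$ be their empirical law. The product form of (8) shows that $x_u^+-x_u\to0$ in probability for $u\le N$. So $\hat\mu^+-\hat\mu\to0$ weakly, in probability. Also, the law of $x_v^+$ given $\mathcal F$ is asymptotically $\Gamma_h\hat\mu$.

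For continuous $\phi$, put $g(\mu)=\int\phi\,d\mu-\int\phi\,d\Gamma_h\mu$. Symmetry among all $N+1$ vertices gives
$$\mathbb E\Big[g(\hat\mu^+)\int\phi\,d\hat\mu^+\Big]=\mathbb E\big[g(\hat\mu^+)\phi(x_v^+)\big]=\mathbb E\Big[g(\hat\mu)\int\phi\,d\Gamma_h\hat\mu\Big]+o(1).$$
In the limit, $\mathbb Eg(\boldsymbol\mu)^2=0$. Thus $\Gamma_h\boldsymbol\mu=\boldsymbol\mu$ almost surely, and $\mathcal B_h(\boldsymbol\mu)\ge\mathcal B_h^*$. ∎

## 4 The Compression Algorithm

The encoder uses the blocks only to assign a type to each directed edge. It then describes the typed graph.

### 4.1 Rules and types

The *$K$-view* of a rooted tree is the isomorphism class of its generations $0,\dots,K$, where each vertex is marked with its label and the first $K$ binary digits of its $\omega$. The view is replaced by a symbol $*$ if, within it, some vertex has more than $K$ children or a label above $K$. On $\mathbb T$ this has probability $o(1)$ as $K\to\infty$, because Poisson tails decay faster than exponentially. A *rule of order $K$* is a map $\tau$ from $K$-views to $[K]$.

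For adjacent $u,v$ in $G$, the *type* $\tau_{uv}$ is the value of $\tau$ on the tree of non-backtracking walks from $u$ whose first step avoids $v$. The half-edge of $uv$ at $v$ has *color* $c=(\tau_{uv},\tau_{vu})$, consisting of an incoming and an outgoing type. Its partner at $u$ has the reversed color $\bar c$.

The *star* $s_v$ counts the half-edges of each color at $v$. Write $s!=\prod_cs(c)!$. Let $n_s$ be the number of vertices with star $s$, and let $N_c$ be the number of half-edges of color $c$. Put
$$\mathrm{Mat}(G)=\prod_{\{c,\bar c\}:\,c\ne\bar c}N_c!\prod_{c=\bar c}(N_c-1)!!,\qquad \Xi(G)=\frac{\mathrm{Mat}(G)}{\prod_sn_s!\,(s!)^{n_s}}.\tag{9}$$
Thus $\mathrm{Mat}(G)$ counts the matchings of half-edges that pair each color with its reverse.

### 4.2 Encoding and decoding

Let $F$ be the union of the tree components of $G$ with at most $\ln^2n$ vertices. Let $G'=G-F$, with star counts $n_s'$. For a given rule, the codeword has three self-delimiting parts.

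1. List the distinct unlabeled trees in $F$ as parenthesis strings, each followed by its multiplicity in binary.
2. Write $K$, the stars occurring in $G'$, and their counts $n_s'$.
3. Explore $G'$ as described next, and record each outcome by arithmetic coding.

A half-edge is *open* if it is unmatched and its vertex has been discovered. The half-edges of a newly discovered vertex join a queue in order of color, with ties broken arbitrarily. Let $R_s$ be the current number of undiscovered vertices with star $s$.

If no half-edge is open, discover any new vertex, call it a *root*, and code its star $s$ with probability $R_s/n$. Otherwise take the first open half-edge, say of color $c$. Let $N$ be the number of other unmatched half-edges of color $\bar c$ in $G'$.

* If the partner is open, code which one it is, with probability $1/N$.
* If the partner is at an undiscovered vertex, code only the star $s$ of that vertex, with probability $s(\bar c)R_s/N$. That vertex is now discovered.

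In both cases the two half-edges become matched. The decoder can maintain all these counts, so it rebuilds a copy of $G'$.

The encoder tries every rule of order at most $\log^*n$ and outputs the shortest codeword. The decoder does not need to know which rule was used.

There are at most $\exp\exp(O(K^{K+2}))$ rules of order $K$, so $O(\ln n)$ rules are tried. Each view has at most $K^{K+1}+1$ vertices. Trees can be put in canonical form in near-linear time. Each exploration step takes polylogarithmic time, using balanced search trees for the cumulative counts. Arithmetic coding with $O(\ln n)$-bit precision adds $O(\ln n)$ to the total length [23]. This gives the running time in Theorem 2.3.

### 4.3 The length obtained from one rule

Let $\tau$ be any measurable, isomorphism-invariant function of $\mathbb T$ with countably many values. Write $\tau_v$ for its value on the subtree at $v$. Let $\mu_\tau$ be the law of the posterior of $\sigma_o$ given $\tau_o$. Let $M$ be the multiset of the values $\tau_u$ over the children $u$ of $o$.

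Two children *clash* if they have the same value but their subtrees are not isomorphic finite rooted trees, marks being ignored. The *defect* of $\tau$ is
$$\operatorname{def}(\tau)=H\big(\tau_o,\mathbf 1_{|\mathbb T|<\infty}\,\big|\,M\big)+\mathbb E[\text{number of clashing pairs of children of }o].$$
Let $\mathrm{aut}_0(G)$ be the number of automorphisms of $G$ that fix its 2-core pointwise. It can be computed in polynomial time by tree isomorphism.

**Lemma 4.1.** *For a fixed rule $\tau$, the codeword length satisfies*
$$L_\tau\le\ln\Xi(G)+\ln\mathrm{aut}_0(G)+n\operatorname{def}(\tau)+o_1(n).$$

*Proof.* In part 1, trees with at most $j$ vertices cost $O_j(\ln n)$ in total, and larger trees cost $O(1)$ per vertex. By (L2), part 1 has length $o_1(n)$. Part 2 has polylogarithmic expected length, since the number of stars is polynomial in the maximum degree.

In part 3, the denominators $N$ multiply to $\mathrm{Mat}(G')$ and the factors $R_s$ multiply to $\prod_sn_s'!$. Let $s_v^-$ be the star of $v$ without the half-edge through which $v$ was discovered, with $s_v^-=s_v$ for roots. The factor $s(\bar c)$ at $v$ equals $s_v!/s_v^-!$. If $G'$ has $k$ components, part 3 therefore has length at most
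$$\ln\Xi(G')+\sum_{v\in G'}\ln s_v^-!+k\ln n+O(\ln n).\tag{10}$$
By (L2), $\mathbb Ek\le n/\ln^2n+O(\ln^4n)$, so $k\ln n=o_1(n)$.

*The first term.* Consider the group that permutes vertices of $F$ with equal stars, and half-edges of equal color at each vertex. Its order is the denominator of $\Xi(F)$. It acts on the matchings counted by $\mathrm{Mat}(F)$, and the stabilizer of the actual matching embeds in $\mathrm{Aut}\,F$. Hence $\Xi(F)\ge1/|\mathrm{Aut}\,F|$. Since $\mathrm{Mat}(F)\mathrm{Mat}(G')\le\mathrm{Mat}(G)$, we get
$$\Xi(G')\le\Xi(G)\,|\mathrm{Aut}\,F|\prod_s\binom{n_s}{n_s'}.$$
The logarithm of the last product is at most $n$ times the empirical conditional entropy of $\mathbf 1_{v\in F}$ given $s_v$. By (L1) and (L2), the empirical law of this pair converges to the law of $(\mathbf 1_{|\mathbb T|<\infty},s_o)$. The star $s_o$ determines $M$. So this logarithm is at most $nH(\mathbf 1_{|\mathbb T|<\infty}\mid M)+o_1(n)$.

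*The second term.* Say that an edge $vu$ *leads to a pendant tree* if it is a bridge and the side containing $u$ is a tree, which we root at $u$. Let $\mathrm{cl}(v)$ count the pairs of edges at $v$ that have equal incoming types and do not lead to isomorphic pendant trees.

Divide the half-edges counted by $s_v^-$ into classes. Two distinct half-edges are in the same class if they have equal colors and lead to isomorphic pendant trees. Let $g_v$ be the product of the factorials of the class sizes. An ordering of the half-edges of one color is determined by its restrictions to the classes and by the relative order of pairs from different classes. Therefore $s_v^-!\le g_v2^{\mathrm{cl}(v)}$.

These pendant trees contain no root, since otherwise $v$ would have been discovered through one of them. Permuting them within classes gives $g_v$ automorphisms that fix the 2-core and move only proper descendants of $v$ in the exploration forest. Successively fixing the children of each vertex, in order of discovery, shows that $\prod_vg_v\le\mathrm{aut}_0(G')$. Moreover, $|\mathrm{Aut}\,F|\,\mathrm{aut}_0(G')\le\mathrm{aut}_0(G)$.

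Finally, $\mathrm{cl}(v)$ can only grow if we recognize pendant trees only up to height $j$. The count is then local. By (L1), and letting $j\to\infty$, the sum $\sum_v\mathrm{cl}(v)$ is at most $n$ times the expected number of clashes at $o$, plus $o_1(n)$. Substituting these bounds in (10) proves the lemma. ∎

**Lemma 4.2.** *For a fixed rule $\tau$,*
$$\ln\big(n!\,\Xi(G)\big)\le m\ln n+\big(\mathcal B(\mu_\tau)-\tfrac d2+w\operatorname{def}(\tau)\big)n+o_1(n).$$

*Proof.* Let $\hat p$ be the empirical law of the stars. By Stirling's formula and $\sum_cN_c=2m$,
$$\ln(n!\,\Xi(G))\le m\ln n-m+\frac n2\sum_c\Lambda(N_c/n)+nH(\hat p)-\sum_v\ln s_v!+O(\ln n).$$
On $\mathbb N^{K^2}$, entropy is continuous among laws with bounded mean, and $H(\hat p)=O(1+m/n)$. Also $m/n$ is bounded in $L^2$. So (L1) turns the right side into
$$m\ln n+n\Big(-\frac d2+\frac12\sum_c\Lambda(\lambda_c)+H(s_o)-\mathbb E\ln s_o!\Big)+o_1(n),\qquad \lambda_c=\mathbb Es_o(c).$$
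At the root of $\mathbb T$, the incoming type from a child $u$ is $\tau_u$. The outgoing type is the value of $\tau$ on $\mathbb T$ with the subtree at $u$ removed.

Let $p_t=P(\tau_o=t)$, and let $x_t$ be the posterior of $\sigma_o$ given $\tau_o=t$. Given $\sigma_o=a$, the subtrees at the children form a Poisson process, in which those of type $t$ have total intensity $p_t(Wx_t)_a$. Mecke's formula for Poisson processes gives $\lambda_{(t,t')}=p_tp_{t'}\,x_t\cdot Wx_{t'}$. Hence
$$\frac12\sum_c\Lambda(\lambda_c)=\frac12Q(\mu_\tau,\mu_\tau)+U,\qquad U=\sum_{t,t'}\lambda_{(t,t')}\ln p_t .$$

List the $k$ children of $o$ in uniformly random order. Let $\mathrm{In}$ and $\mathrm{Out}$ be the lists of incoming and outgoing types. Each star has $k!/s!$ equally likely orderings, so
$$H(s_o)-\mathbb E\ln s_o!=H(\mathrm{In})-\mathbb E\ln k!+H(\mathrm{Out}\mid\mathrm{In}).$$
The list $(t_1,\dots,t_k)$ has probability $Z(x_{t_1},\dots,x_{t_k})\prod_ip_{t_i}/k!$. Therefore
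$$H(\mathrm{In})-\mathbb E\ln k!=-\Psi(\mu_\tau)-U.$$
Let $q(t\mid M)=P(\tau_o=t\mid M)$, and let $M_i$ be $M$ with the $i$th child removed. Gibbs' inequality and Mecke's formula give
$$H(\mathrm{Out}\mid\mathrm{In})\le-\mathbb E\sum_i\ln q(\mathrm{Out}_i\mid M_i)=-\mathbb E\big[d_{\sigma_o}\ln q(\tau_o\mid M)\big]\le wH(\tau_o\mid M).$$
On adding these expressions, $U$ cancels and the lemma follows from (3). ∎

## 5 Proof of Theorem 2.3

It remains to find a rule with nearly optimal Bethe value and small defect. This is the main step.

**Proposition 5.1.** *Let $\mu\in\mathcal M$ satisfy $\Gamma\mu=\mu$, and let $\varepsilon>0$. There is a rule $\tau$ with*
$$\mathcal B(\mu_\tau)<\mathcal B(\mu)+\varepsilon,\qquad \mathcal H(\Gamma\mu_\tau)<\mathcal H(\mu)+\varepsilon,\qquad \operatorname{def}(\tau)<\varepsilon.$$

*Proof.* **Step 1: revealing a few labels.** Since $\mu\preceq\Gamma_h\mu$, Lemma 2.6 gives fixed points $\nu_h=\lim_k\Gamma_h^k\mu$ with
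$$\mathcal B(\nu_h)\le\mathcal B_h(\nu_h)\le\mathcal B(\mu)+h\ln r.\tag{11}$$
They are nondecreasing in $h$, and so is $\chi(h)=\int|x|^2d\nu_h$. Choose a continuity point $h\in(0,1)$ of $\chi$ so small that $H(h,1-h)+h\ln r<\varepsilon$. Put $\nu=\nu_h$ and $\kappa=\Gamma\nu$. Then $\kappa\succeq\mu$ and $\nu=(1-h)\kappa+h\mathbf p$.

Call $v\in\mathbb T$ *pinned* if $\omega_v<h$. Let $\mathcal F_k$ be generated by generations $0,\dots,k$, their labels, and the set of pinned vertices before generation $k$. Attach independent $\nu$-messages $X_u$ to generation $k$, and compute towards the root by
$$X_v=\begin{cases}e_{\sigma_v}&\text{if $v$ is pinned},\\ \mathrm{BP}(X_u:u\text{ a child of }v)&\text{otherwise.}\end{cases}\tag{12}$$
Since $\Gamma_h\nu=\nu$, the messages in generation $k-1$ are again independent $\nu$-messages given $\mathcal F_{k-1}$. Kolmogorov's extension theorem gives a single family $(X_v)_{v\in\mathbb T}$ that has this description for every $k$.

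Let $\mathcal O_k$ be the observation consisting of the shape of generations $0,\dots,k$, the pinned vertices before generation $k$ with their labels, and the messages in generation $k$. By Bayes' rule, $X_o$ is the posterior of $\sigma_o$ given $\mathcal O_k$.

**Step 2: the labeled tree and its pins determine the messages.** This property is called endogeny [3]. It is what allows the encoder to compute the messages.

Take $h'\in(h,1)$, put $\eta=(h'-h)/(1-h)$, and fix $k$. Let $V$ contain each vertex before generation $k$ independently with probability $\eta$. Since $\nu\preceq\nu_{h'}$, we may generate each $X_u$ in generation $k$ by passing a $\nu_{h'}$-message $X_u'$ through a channel, independently for different $u$.

Compute $X_o'$ from the $X_u'$ by (12), treating the vertices of $V$ as pinned too. Each vertex is now pinned with probability $h'$, so $X_o'$ has law $\nu_{h'}$. The $X_u$ tell us nothing about the labels beyond the $X_u'$, and neither does knowing which pins are the original ones. Hence $X_o'$ is the posterior of $\sigma_o$ given an observation that includes $\mathcal O_k$. By orthogonality,
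$$\mathbb E|X_o'-X_o|^2=\chi(h')-\chi(h).$$

Condition on $\mathcal F_k$. The pairs $\xi_u=(X_u,X_u')$ are independent. So $X_o$ has a Hoeffding decomposition $\sum_Af_A$ over subsets $A$ of generation $k$, where $f_A$ depends only on $(\xi_u)_{u\in A}$ and has mean zero in each of these variables.

Given $V$ as well, $X_o'$ does not depend on any $\xi_u$ for which $u$ has an ancestor in $V$. It is therefore orthogonal to $f_A$ whenever $A$ contains such a $u$. For each nonempty $A$, this happens with probability at least $1-(1-\eta)^k$. Averaging gives
$$\big(1-(1-\eta)^k\big)\,\mathbb E\big|X_o-\mathbb E[X_o\mid\mathcal F_k]\big|^2\le\chi(h')-\chi(h).$$
Let $k\to\infty$, and then let $h'\downarrow h$. By the choice of $h$, we obtain $X_o=\lim_k\mathbb E[X_o\mid\mathcal F_k]$. Thus $X_o$ is almost surely an isomorphism-invariant function of $\mathbb T$ with its labels and pins. Each $X_v$ is the same function of the subtree at $v$.

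**Step 3: rounding.** We construct a finite partition $(C_j)$ of $\Delta$. The *digest* $D_v$ will be "pinned with label $\sigma_v$" if $v$ is pinned, and otherwise the index of the cell containing $X_v$. We want the digest to be at least as informative as a $\kappa$-message.

Let $\theta=(1-h)^{-1/2}>1$. Cut $\Delta$ into countably many boxes, on each of which the support of $x$ is constant and every nonzero coordinate varies by a factor of at most $\theta$. For each support of positive $\kappa$-measure, designate one box of positive measure with that support.

Keep finitely many boxes $B_j$ of positive measure, including the designated ones. Merge every other box into the designated box with the same support, and place the remaining null set anywhere. This gives cells $C_j\supseteq B_j$. If enough boxes are kept, then $\kappa_a(C_j)\le\theta\,\kappa_a(B_j)$ for all $a$ and $j$.

Put $\rho_j=\kappa(\,\cdot\mid B_j)$. The choice of boxes gives $\kappa_a(B_j)\rho_j\le\theta\,\kappa_a|_{B_j}$. Hence, as measures,
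$$(1-h)\sum_j\kappa_a(C_j)\rho_j\le\kappa_a\qquad\text{for every }a.$$
The difference between the two sides has mass $h$. Consider the channel that samples from $\rho_j$ on input $j$, and from the normalized difference on input "pinned with label $a$". It turns the digest into a $\kappa$-message.

Let $\nu'$ be the law of the posterior of $\sigma_o$ given $D_o$. We have shown that $\nu'\succeq\kappa\succeq\mu$. In words, the revealed labels make up for the rounding error.

**Step 4: the digests determine the messages.** Let $\tau^R$ be the isomorphism class of generations $0,\dots,R$, marked only with their digests. By Step 2, it is a function of $\mathbb T$. Its entropy is finite, since it can be written with $O(1)$ bits per vertex. Let $Y_R$ be the posterior of $\sigma_o$ given $\tau^R$.

On the one hand, $\tau^R$ is determined by $\mathcal O_R$ and the pinned set in generation $R$. That set says nothing about the labels beyond the messages. So $Y_R=\mathbb E[X_o\mid\tau^R]$.

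On the other hand, $\tau^R$ contains the shape, the pinned labels, and the digests in generation $R$. The posterior given these alone has law $\Gamma_h^R\nu'\succeq\Gamma_h^R\mu$. Therefore
$$\mathbb E|X_o-Y_R|^2=\chi(h)-\mathbb E|Y_R|^2\le\chi(h)-\int|x|^2\,d\Gamma_h^R\mu\longrightarrow0 .$$
In particular $\mu_{\tau^R}\to\nu$. By (11) and $\Gamma\nu\succeq\mu$, the first two inequalities of the proposition hold for $\tau^R$ when $R$ is large.

We now bound the defect. Let $M^R$ be the multiset of the children's values of $\tau^R$. The $\sigma$-fields generated by $M^R$ increase with $R$. Their limit determines whether $\mathbb T$ is finite. It also determines $\mathrm{BP}(X_u:u\text{ a child of }o)$, by the convergence just proved, applied to each child. To learn $D_o$, we need in addition only whether $o$ is pinned and, if so, its label. Since $(M^R,D_o)$ determines $\tau^R_o$, martingale convergence gives
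$$\limsup_{R\to\infty}H\big(\tau_o^R,\mathbf 1_{|\mathbb T|<\infty}\,\big|\,M^R\big)\le H(h,1-h)+h\ln r<\varepsilon .$$

If two children clash, the first $R$ generations below them have equal positive sizes. Each generation size is Poisson given the earlier generations and their labels. A Poisson variable takes a prescribed positive value with probability at most $1/e$. So the expected number of clashes is at most $w^2e^{-R}$. Fix $R$ so large that $\tau^R$ satisfies all three inequalities.

**Step 5: passing to a rule.** Number the values of $\tau^R$ by positive integers, and replace $\tau^R$ by $\min(\tau^R,j)$. As $j\to\infty$, the posterior converges by martingale convergence, and the expected number of clashes converges by dominated convergence. The entropy term of the defect is at most the conditional entropy of $(\tau_o^R,\mathbf 1_{|\mathbb T|<\infty})$ given the truncated multiset. This tends to its value given $M^R$, because $H(\tau^R)<\infty$. So a function $\tau$ with values in some $[j]$ satisfies all three strict inequalities.

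Since $\tau$ is measurable, there are rules of order $K$ with values in $[j]$ that differ from it with probability tending to zero as $K\to\infty$. The multisets $M$ then also agree with probability tending to one. The conditional entropy of a variable with a fixed finite range is continuous in the total variation of the joint law. Hence $\mu_\tau$ and $\operatorname{def}(\tau)$ are the limits of the corresponding quantities for these rules, and a rule of large order works. ∎

*Proof of Theorem 2.3.* Apply Proposition 5.1 to a fixed point with $\mathcal B(\mu)=\mathcal B^*$. For large $n$, the encoder tries the resulting rule. Since $\varepsilon$ is arbitrary, Lemmas 4.1 and 4.2 give
$$L\le m\ln n+\big(\mathcal B^*-\tfrac d2\big)n-\ln n!+\ln\mathrm{aut}_0(G)+o_1(n).\tag{13}$$
We have $\mathbb Em=d(n-1)/2$ and $\mathrm{aut}_0(G)\le|\mathrm{Aut}\,G|$. Proposition 3.1 with $h=0$, followed by (1), yields
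$$\mathbb EL\le H_{\mathcal G}-\ln n!+\mathbb E\ln|\mathrm{Aut}\,G|+o(n)=H_{\mathcal S}+o(n).$$
Both assertions now follow from (2). ∎

Since $\mathbb EL\ge H_{\mathcal S}$, the lower bound we used must be tight:
$$H_{\mathcal G}=\tfrac d2\,n\ln n+\big(\mathcal B^*-\tfrac d2\big)n+o(n).\tag{14}$$

## 6 Community Estimates and Blind Encoders

### 6.1 Proof of Theorem 2.4

Let $\ell^*$ be the minimum of $\mathcal H(\mu)$ over the fixed points of $\Gamma$ with $\mathcal B(\mu)=\mathcal B^*$.

*The code.* For a given rule, first write $K$ and the number of vertices with each combination of star and label that occurs. Next write the sequence $s_1,\dots,s_n$, at cost $\ln(n!/\prod_sn_s!)+O(\ln n)$.

Then process $v=1,\dots,n$, and at each $v$ process each color $c$. Suppose $v$ has $j$ unmatched half-edges of color $c$. Suppose each $u>v$ has $k_u$ unmatched half-edges of color $\bar c$, and put $N=\sum_{u>v}k_u$. Model the partners as a uniform $j$-subset of these $N$ half-edges, and code how many of them lie at each $u$ in turn. The conditional probabilities are hypergeometric, so this takes polynomial time.

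Since $G$ is simple, the partners lie at distinct vertices $u_1,\dots,u_j$, and the outcome has probability
$$\frac{j!\,k_{u_1}\cdots k_{u_j}}{N(N-1)\cdots(N-j+1)}.$$
Over all steps, the numerators multiply to $\prod_vs_v!$. The denominators multiply to at most $\mathrm{Mat}(G)$. This is immediate for $c\ne\bar c$. For $c=\bar c$, the corresponding factors of $\mathrm{Mat}(G)$ are $(N+j-1)(N+j-3)\cdots(N-j+1)$, which are no smaller. For a fixed rule, the length is thus $L_\tau\le\ln(n!\,\Xi(G))+o_1(n)$.

The decoder recovers $G$ and all the stars. It takes $b_v$ to be the empirical law of the labels among the vertices with star $s_v$. The loss $\ell_\tau$ is then the empirical conditional entropy of the label given the star. By (L1),
$$\mathbb E\ell_\tau\to H(\sigma_o\mid s_o)\le H(\sigma_o\mid M)=\mathcal H(\Gamma\mu_\tau).$$

The encoder chooses a rule of order at most $\log^*n$ that minimizes $L_\tau+\gamma n\ell_\tau$ up to an additive $1$. Let $\ell$ be the resulting loss. Apply Proposition 5.1 to a fixed point attaining $\ell^*$. With Lemma 4.2 and (14), this gives
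$$\mathbb EL+\gamma n\,\mathbb E\ell\le H_{\mathcal G}+\gamma n\ell^*+o(n).$$
Part (i) follows from $\ell\ge0$ and $\ell^*\le\ln r$. Part (ii) follows from $\mathbb EL\ge H_{\mathcal G}$.

*The lower bound.* For $0<h<1$, let $\mu_h$ be a fixed point of $\Gamma_h$ attaining $\mathcal B_h^*$. Then $\mu_h\succeq\Gamma\mu_h$, so Lemma 2.6 applied to $\Gamma$ gives $\mathcal B(\mu_h)\ge\mathcal B^*$. Together with (11),
$$\mathcal B^*+h\,\mathcal H(\Gamma\mu_h)\le\mathcal B_h^*\le\mathcal B^*+h\ln r .$$
Every limit point of $\mu_h$ as $h\to0$ is therefore a fixed point of $\Gamma$ with value $\mathcal B^*$. Hence $\liminf_{h\to0}\mathcal H(\Gamma\mu_h)\ge\ell^*$.

Take $\Pi$ as in Proposition 3.1, independent of $(\sigma,G,J)$. Subtracting (14) from that proposition gives the first inequality in
$$hn\,\mathcal H(\Gamma\mu_h)-o(n)\le H(\sigma_\Pi\mid G,\Pi)\le H(J)+h\sum_vH(\sigma_v\mid G,J).$$
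Divide by $hn$, let $n\to\infty$, and then let $h\to0$. We get $\frac1n\sum_vH(\sigma_v\mid G,J)\ge\ell^*-o(1)$. Gibbs' inequality gives (iii). ∎

### 6.2 Proof of Theorem 2.5

Let $L'$ be the length of the blind code, and let $P_0$ be the law of $\mathcal G(n,d/n)$. The test answers "block model" when
$$L'\le-\ln P_0(G)-\ln n!+\ln\mathrm{aut}_0(G)-cn/2 .$$
It runs in polynomial time. The slack in the argument below allows $c$ and $d$ to be replaced by rational approximations.

The right side is at most $-\ln P_0(S)-cn/2$. By (2), the test errs under $P_0$ with probability at most $e^{-cn/2}$.

Now let $G\sim\mathcal G(n,\pi,W)$, and put $c_0=(d-d\ln d)/2$. Since $m=dn/2+o_1(n)$, we have
$$-\ln P_0(G)=m\ln n+c_0n+o_1(n).$$
By (5) with one block, the entropy of $\mathcal G(n,d/n)$ is $\frac d2n\ln n+c_0n+o(n)$. So the hypothesis and (14) give $\mathcal B^*-d/2\le c_0-c$.

Both $L'$ and the length $L$ from Theorem 2.3 equal $-\ln P(S)+o_1(n)$. Hence $L'$ also satisfies (13), and
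$$L'\le-\ln P_0(G)-\ln n!+\ln\mathrm{aut}_0(G)-cn+o_1(n).$$
The test therefore answers "block model" with probability tending to one. ∎

## 7 Conclusion

For every Stochastic Block Model with fixed parameters and edge probabilities $W/n$, an encoder that knows the blocks can reach the structural entropy up to $o(n)$ in near-linear time. The blocks do not change the optimal rate. Under the Kesten–Stigum conjecture, there are parameters for which they decide whether that rate can be reached efficiently.

The result is asymptotic. We give no rate for the $o(n)$ term, and the search over all rules is not meant to be practical. It remains open to treat growing average degree, and to determine the best rate that a polynomial-time encoder can attain without the blocks.
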